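# One Concept Is Already Hard: A Tight Statistical-Query Limit for Federated Halfspace Learning under Simultaneous Label and Feature Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered Federated Learning (FL) methods such as FedRC separate clients by concept and leave label and feature shifts to be handled inside each cluster. We determine how well the second step can work for halfspaces in the statistical query (SQ) model, where the server sees approximate averages of bounded client messages.

All clients share one halfspace on $\{0,1\}^d$, observed through symmetric label noise with log-odds $\lambda$. Each client has an arbitrary feature distribution and a label shift that moves the log-odds by at most $B<\lambda$. Under either shift alone, the halfspace can be learned in polynomial time. Under both, with $d^{o(1)}$ samples per client, the best worst-case disagreement with the halfspace that polynomial SQ learners can approach is exactly
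$$\min\{1/2,\ \sinh B/\sinh\lambda\}.$$
Pooling one sample per client attains this value, and neither clustering nor personalization improves it. The same construction gives SQ hardness for four-class softmax regression with two concepts related by label reversal. The hard halfspaces have superpolynomially small margins, and we show by an algorithm that this is necessary.

## 1 Introduction

In Federated Learning, a server trains models from messages that clients compute on their own data. Clients rarely share a distribution, and a single client usually has too few samples to learn alone.

**Three kinds of shift.** Guo, Tang and Lin (2024) study populations in which three kinds of heterogeneity occur together.

- *Concept shift* changes the rule that links features to labels.
- *Label shift* changes $P(y)$ and preserves $P(x\mid y)$.
- *Feature shift* changes $P(x)$ and preserves $P(y\mid x)$.

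**Divide and conquer.** Their method, FedRC, aims to form one cluster per concept. The reasoning is that clients with a common concept have a common decision boundary, so the remaining shifts can be treated by further techniques within each cluster. Their theorems guarantee stationarity of an objective and leave the accuracy of the boundary open. We therefore ask:

> *If the clustering is perfect and all clients have the same Bayes classifier, how accurately can an efficient federated method find it?*

**Why one might expect no loss.** Label shift adds only one unknown number per client, and comparing two labels from the same client cancels that number exactly. With unlimited computation, even one sample per client suffices in our setting. Nevertheless, we find a constant error floor that appears only when both shifts are present.

**Contributions.** All lower bounds below are unconditional statements about the SQ model.

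- We find the exact error floor for one noisy halfspace under bounded label shift and arbitrary feature shift (Theorem 4.1 and Corollary 4.2). It is the same for every local sample size from $1$ to $d^{o(1)}$. It holds for arbitrary personalized predictors and unlimited local computation.
- We treat the softmax models and label reversal used in the FedRC experiments. With four classes, arbitrary feature shift and $d^{o(1)}$ samples per client, a small fraction of reversed clients forces error near $1/2$, although a linear rule has error near $0$ (Theorem 4.4).
- We show that the floor disappears for halfspaces with margin $\gamma$, at a cost polynomial in $1/\gamma$ and with a local sample size logarithmic in $1/\gamma$ (Theorem 4.5). Our lower bound shows that a power of $1/\gamma$ is unavoidable.

## 2 Related Works

**Federated Learning with distribution shifts.** Clustered FL includes IFCA (Ghosh et al., 2020), FedEM (Marfoq et al., 2021) and FedRC. The composition of label and feature shift is called factorizable joint shift (He et al., 2022; Tasche, 2022). Deng and Qiao (2024) prove NP-hardness of an empirical risk minimization problem with several labeling functions. Hanashiro et al. (2026) study the statistical cost of learning from several noisy distributions. Our main lower bound is computational, needs only one labeling function, and allows improper learning.

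**Halfspaces with label noise.** Halfspaces with a constant noise rate are efficiently learnable (Blum et al., 1998). Under Massart noise, the rate depends on the example and is at most $\eta<1/2$. Label error $\eta+\varepsilon$ is then efficiently achievable (Diakonikolas et al., 2019; Chen et al., 2020).

The closest earlier results are the SQ lower bounds of Diakonikolas and Kane (2022) and Nasser and Tiegel (2022). The latter show that label error $\eta$ is optimal. These bounds concern queries on one example, and the one-sample case of our theorem is a variant of them. In our model the noise parameters are constant within a client, and a query sees many independent examples from that client. The new point is that this additional structure does not help.

**Learning from batches.** Grouped samples eliminate fixed effects in the conditional logit model (Chamberlain, 1980). They also bypass an SQ barrier in list-decodable regression (Das et al., 2023). Our barrier survives all batches of subpolynomial size.

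**Borrowed techniques.** We use the SQ hardness of parities (Kearns, 1998; Blum et al., 1994). Following Daniely (2016), we use that a parity equals a low-degree polynomial on most inputs. Placing the noise where such a representation fails, and separating the classes by a tiny displacement, are ideas from the Massart lower bounds above. We combine them with one-time pads arranged in a cover-free pattern (Kautz and Singleton, 1964) to hide the labels of a whole batch. Our algorithm uses a pairwise form of the inverse-margin weighting in Chen et al. (2020).

## 3 Revisiting Robust Clustering: A Computational Perspective

We first describe one correctly identified cluster.

**Assumption 1 (One concept).** Features lie in $\{0,1\}^d$ and labels in $\{\pm1\}$. For a halfspace $f(x)=\operatorname{sign}\langle w,x\rangle$, with $\operatorname{sign}0=1$, a reference distribution $P_0$ has $P_0(y\ne f(x)\mid x)=1/(1+e^{\lambda})$.

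**Assumption 2 (Label and feature shifts).** Client $i$ has distribution
$$P_i(x,y)\propto a_i(x)\,e^{\beta_i y/2}\,P_0(x,y),\qquad a_i\ge0,\qquad |\beta_i|\le B<\lambda .$$

Feature shift alone means $\beta_i=0$, and label shift alone means $a_i\equiv1$. If $P_0$ has full support, Assumption 2 says that the feature marginal is arbitrary and
$$\mathbb E_i[y\mid x]=\tanh\frac{\lambda f(x)+\beta_i}{2}.\tag{1}$$
Since $B<\lambda$, the halfspace $f$ is the Bayes classifier of every client.

**Learners.** A *population* is a distribution over clients. A *batch* $S$ consists of $n$ independent examples from one random client. A *query* is any function $\Phi(S)\in[-1,1]$, and a valid answer is any number within a given tolerance of $\mathbb E\,\Phi(S)$. A learner with *budget* $T$ makes at most $T$ adaptive queries of tolerance at least $1/T$. It knows $\lambda$ and $B$, may randomize, and has unlimited computation.

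The learner outputs a possibly randomized personalized predictor $H(S,x)$. Its error is
$$\operatorname{err}(H)=\Pr[H(S,x)\ne f(x)],$$
where $S$ and a fresh feature vector $x$ come from the same random client. For a global model, this is the disagreement with $f$ on the pooled features.

The model covers FedAvg, IFCA, FedEM and FedRC when their messages are bounded and their averages are known up to a tolerance. Local state, such as mixture weights, is a function of the batch and earlier broadcasts, so it can be included in a query. The number and architecture of the models are limited only by the budget.

**What pooling achieves.** We use the following published result.

**Fact 3.1** (Diakonikolas et al., 2019; Chen et al., 2020). *Suppose $\Pr[y\ne f(x)\mid x]\le\eta<1/2$ for a halfspace $f$ on $\{0,1\}^d$. With $\operatorname{poly}(d,1/\zeta)$ time and samples, one can find $h$ such that $\Pr[h(x)\ne y]\le\eta+\zeta$ with high probability.*

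These algorithms have SQ implementations with polynomial budget (see Nasser and Tiegel, 2022). Repetition and validation give the same guarantee in expectation. Define
$$e^\star=\min\Big\{\frac12,\ \frac{\sinh B}{\sinh\lambda}\Big\}.$$

**Proposition 3.2.** *Fix $0\le B<\lambda$, let $n=1$, and suppose Assumptions 1–2 hold.*

1. *Expected error $e^\star+\varepsilon$ is achievable with time and budget $\operatorname{poly}(d,1/\varepsilon)$.*
2. *Under either shift alone, expected error $\varepsilon$ is achievable with such resources.*
3. *Under both shifts, empirical risk minimization on $O(d/\varepsilon^2)$ clients has expected error $\varepsilon$.*

Appendix A gives the proof.

## 4 Our Approach: Decoy Clients

We construct two kinds of clients.

- An *active* client has examples on both sides of the boundary, extremely close to it. The side of each example is encrypted in its features.
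- A *decoy* client has examples on the positive side only. Its label shift gives it the same label frequencies as an active client.

A linear function decrypts correctly for most clients. Every client for which it may fail becomes a decoy.

### 4.1 Construction

Let $r=n+1$. The parameters are positive integers $N,b$ with $4b\le N$, and a probability $\rho\le1/2$. Put
$$L=8rN,\qquad m=LN,\qquad Q=2^N,\qquad \delta=2e^{-2b^2/N}.$$

**Bits.** A key $k\in\{0,1\}^N$ and a seed $z\in\{0,1\}^N$ give the bit $\sigma_k(z)=\langle k,z\rangle\bmod2$. Call $z$ *typical* for $k$ if
$$M_k(z):=\langle k,z\rangle-\lceil |k|/2\rceil+b\ \in\ \{0,\dots,2b-1\},$$
where $|k|$ is the Hamming weight. Lemma B.1 provides integer polynomials $p_k,q_k$ of degree at most $4b$. On typical seeds, $p_k=\sigma_k$ and $q_k=0$. On all other seeds, $q_k\ge1$. Let $\phi(z)\in\{0,1\}^D$ list all multilinear monomials of degree at most $4b$, including the constant.

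**Clients.** The population is specified by $m$ keys $\kappa=(k_{l,j})$, where $1\le l\le L$ and $0\le j<N$. A client is a uniformly random array of seeds $Z=(z_{l,j})$. It has $L$ *pads*
$$\theta_l=\sum_{j=0}^{N-1}2^j\sigma_{k_{l,j}}(z_{l,j})\in\{0,\dots,Q-1\}.$$
The client is active if all its seeds are typical, and is a decoy otherwise.

**Examples.** A client generates each example independently, as follows.

1. Draw $\xi\in\{0,1\}^L$ with independent Bernoulli$(1/r)$ entries, and a sign $s$ with $\Pr[s=-1]=\rho$.
2. Form the ciphertext $c=\langle\xi,\theta\rangle+1+s$ and the feature vector
$$x=\Big(\big(\phi(z_{l,j})\big)_{l,j},\ \big(\xi_l\,\phi(z_{l,j})\big)_{l,j},\ \text{binary digits of }c\Big),$$
padded with zeros to length $d$.
3. An active client sets $\tilde s=s$. A decoy draws $\tilde s$ as an independent copy of $s$. The label is generated from $\tilde s$ alone.

**The shared halfspace.** There are integer vectors $u,v$, depending only on $\kappa$, such that
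$$\langle u,x\rangle=c-1-\sum_{l,j}2^j\xi_l\,p_{k_{l,j}}(z_{l,j}),\qquad \langle v,x\rangle=\sum_{l,j}q_{k_{l,j}}(z_{l,j}).$$
Let $\Lambda=2L\,2^{3N}$. Since $|c-1|\le LQ$, and $|p_k|\le2^{2N}$ by Lemma B.1,
$$\begin{aligned}&\text{active clients:}&&\langle u,x\rangle=s,&&\langle v,x\rangle=0;\\ &\text{decoys:}&&|\langle u,x\rangle|\le\Lambda-1,&&\langle v,x\rangle\ge1.\end{aligned}\tag{2}$$
Set $w=u+\Lambda v$. Then $f(x)=s$ on active clients and $f(x)=+1$ on decoys.

**The label shifts.** Take $\rho=e^\star$, and choose $\beta\in[0,B]$ with $\sinh\beta=\rho\sinh\lambda$. The numbers $\mu_\pm=\tanh((\lambda\pm\beta)/2)$ satisfy
$$\frac{\mu_+-\mu_-}{\mu_++\mu_-}=\frac{\sinh\beta}{\sinh\lambda}.\tag{3}$$
Generate $y$ with mean $\mu_+$ if $\tilde s=1$, and with mean $-\mu_-$ if $\tilde s=-1$.

An active client then satisfies (1) with $\beta_i=\beta$. On a decoy, $y$ is independent of $x$, and by (3) its mean is $(1-\rho)\mu_+-\rho\mu_-=\mu_-$. So a decoy satisfies (1) with $\beta_i=-\beta$. Taking uniform reference features, Assumptions 1–2 hold exactly for every $\kappa$.

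### 4.2 Lower Bound for One Concept

A population has *margin* $\gamma$ if $|\langle w,x\rangle|\ge\gamma\|w\|\|x\|>0$ on all its examples.

**Theorem 4.1 (One concept).** *There is an absolute constant $C$ such that the following holds. Let $0\le B<\lambda$, $d\ge3$, $n\ge1$ and $0<\varepsilon\le1/2$, and suppose*
$$\alpha:=\frac{\ln d}{\ln(n\ln d/\varepsilon)}\ge C .$$
*There is $T=d^{\Theta(\alpha/\ln^2\alpha)}$, with absolute implied constants, such that every learner with budget $T$ has*
$$\mathbb E\operatorname{err}(H)\ge e^\star-\varepsilon$$
*for some population satisfying Assumptions 1–2 and some valid answers. This population uses at most two values of $\beta_i$ and has margin $T^{-60}$.*

Appendix B gives the proof. The main difficulty is a circular dependence. The labels are hidden only while the keys are unknown, but the event that a client is active depends on those same keys. We resolve it with a signed-measure decomposition, using that each example has many pads of its own.

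For fixed $\varepsilon$ and polylogarithmic $n$, the budget is $\exp(\Omega(\ln^2d/(\ln\ln d)^3))$. This has the same form as the single-example bound of Nasser and Tiegel (2022). Together with Proposition 3.2, the theorem gives the exact limit.

**Corollary 4.2.** *Fix $0\le B<\lambda$ and let $n=d^{o(1)}$. For every fixed $\varepsilon>0$, learners with polynomial budget can guarantee expected error $e^\star+\varepsilon$ under Assumptions 1–2, and cannot guarantee $e^\star-\varepsilon$.*

More precisely, for each fixed exponent $a$, beating $e^\star$ by a constant with budget $d^a$ requires $n\ge d^{\Omega_a(1)}$. Conversely, polynomially many samples let a client learn alone, because one client is a population with label shift only. The local sample size needed to pass the floor is thus $d^{\Theta(1)}$.

**Remark 4.3 (Balanced classes).** The floor does not rely on an imbalanced population. Give each client a fair coin that selects one of two feature blocks, with weights $w$ and $-w$. In the second case, also negate its labels and $\beta_i$. The pooled classes are now balanced. The proof still applies because the coin can be averaged into each query, and Appendix B leaves room for the doubled dimension.

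### 4.3 Lower Bound for Two Softmax Concepts

The FedRC experiments train softmax classifiers and create one of their concepts by reversing the labels. Decoys can also be produced this way, with no label shift.

**Theorem 4.4 (Two concepts).** *Let $d,n,\varepsilon,T$ be as in Theorem 4.1. Consider populations with arbitrary feature marginals and labels in $\{0,1,2,3\}$. Labels follow one model $P(y\mid x)\propto e^{\langle W_y,x\rangle}$, except that at most an $\varepsilon$ fraction of clients report $3-y$. For every learner with budget $T$, there are such a population and valid answers for which*
$$\mathbb E\Pr[H(S,x)\ne y]\ge1/2-\varepsilon .$$
*In this population, one linear rule has label error at most $\varepsilon$ overall, and at most $1/T$ on the clients that do not reverse labels.*

Appendix C gives the proof. When $T$ is superpolynomial, deleting the reversed clients would leave any polynomial-size sample linearly separable with high probability. Linear programming would then suffice. In this instance, the obstacle is the unknown clustering.

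### 4.4 Passing the Floor with a Margin

**Theorem 4.5 (Margin).** *Fix $0\le B<\lambda$. Suppose Assumptions 1–2 hold with known margin $\gamma$. With $n=O(\varepsilon^{-1}\ln(2/(\gamma\varepsilon)))$ samples per client, a learner with time and budget $\operatorname{poly}(d,1/\gamma,1/\varepsilon)$ outputs one halfspace of expected error at most $\varepsilon$.*

The learner, given in Appendix D, adds two messages. The first compares two examples that the current model puts on the same side, which cancels the label shift. The second is a perceptron step that uses a local majority vote as its label.

For fixed $\varepsilon$, large $d$ and $n=\lceil\ln^3d\rceil$, this learner solves the populations of Theorem 4.1 with budget $T^{O(1)}$. Hence, at margin $\gamma=T^{-60}$ and for $B>0$, the budget needed to beat the floor by a constant is $\gamma^{-\Theta(1)}$. Under either shift alone, budget $\operatorname{poly}(d)$ suffices at every margin.

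## 5 Numerical Illustration

The table evaluates the formula for $e^\star$; it does not report experiments. Every entry would be zero under either shift alone.

| Reference label noise | Label odds shifted by up to $1.5\times$ | up to $2\times$ | up to $3\times$ |
|---|---|---|---|
| 5% | 4.4% | 7.9% | 14.1% |
| 10% | 9.4% | 16.9% | 30.0% |
| 20% | 22.2% | 40.0% | 50.0% |

## 6 Conclusion, Limitations, and Future Works

Perfect clustering does not make simultaneous label and feature shifts tractable. For noisy halfspaces and subpolynomial local datasets, polynomial SQ methods have the same optimal worst-case error as a learner that ignores which client produced each example.

The lower bounds do not cover algorithms that inspect individual messages or exploit exact averages. A proof from a standard cryptographic assumption is open. The hard clients also have disjoint supports and tiny margins, so our results do not contradict the empirical success of FedRC. Finally, we do not determine the exponent in the threshold $n=d^{\Theta(1)}$.

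## A Proof of Proposition 3.2

Here let $\mu_\pm=\tanh((\lambda\pm B)/2)$. By (1), the pooled distribution satisfies $f(x)\mathbb E[y\mid x]\in[\mu_-,\mu_+]$. Consequently, for every classifier $h$,
$$\mu_-\operatorname{err}(h)\le\Pr[h(x)\ne y]-\Pr[f(x)\ne y]\le\operatorname{err}(h).\tag{4}$$

*Part 1.* Apply Fact 3.1 with $\eta=(1-\mu_-)/2$. Its output satisfies
$$\mu_--2\zeta\le\mathbb E[y\,h(x)]\le(1-\operatorname{err}(h))\mu_+-\operatorname{err}(h)\mu_- .$$
By (3) with $\beta=B$, we get $\operatorname{err}(h)\le\sinh B/\sinh\lambda+O(\zeta)$. A fair coin has error $1/2$.

*Part 2.* Feature shift alone is Part 1 with $B=0$. Under label shift alone, the pooled law is proportional to $e^{\bar\beta y/2}P_0(x,y)$ for some $|\bar\beta|\le B$. For each $\beta'$ on a $\zeta$-grid of $[-B,B]$, reweight by $e^{-\beta'y/2}$ and run Part 1 with shift bound $\zeta$, stopping at its resource bound.

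One candidate has error $O(\zeta)$ under the reweighted law. That law is within a factor $e^B$ of the pooled law, so the candidate's pooled error is also $O(\zeta)$. Select the candidate with the smallest estimated label error and apply (4).

*Part 3.* This follows from (4) and uniform convergence for halfspaces. ∎

## B Proof of Theorem 4.1

For a signed measure $\chi$ on a finite set, write $\chi F=\sum\chi(\cdot)F(\cdot)$ and $\|\chi\|=\sum|\chi(\cdot)|$. This norm is multiplicative under tensor products. Let $U$ be uniform on $\{0,1\}^N\times\{0,1\}$, and let $\pi_k$ be the law of $(z,\sigma_k(z))$ for uniform $z$. Expectations over keys are uniform and independent.

**Lemma B.1.**

1. *For every key, a uniform seed is atypical with probability at most $\delta$.*
2. *The polynomials $p_k,q_k$ of Section 4.1 exist. We have $|p_k|\le2^{2N}$ on the cube, and the multilinear coefficients of both are integers of magnitude at most $2^{4N}$.*
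3. *Every function $\Psi$ satisfies $\mathbb E_k|(\pi_k-U)\Psi|\le2^{-N/2}\|\Psi\|_\infty$.*

*Proof.* An atypical seed has $|\langle k,z\rangle-|k|/2|\ge b$, so Part 1 is Hoeffding's inequality.

For Part 2, the bit $\sigma_k$ is a $\{0,1\}$-valued function of the parity of $M=M_k(z)$. Let $\partial_j$ be its $j$th forward difference at $M=0$, an integer with $|\partial_j|\le2^j$. Set
$$p_k=\sum_{j=0}^{2b-1}\partial_j\binom Mj,\qquad q_k=\binom M{2b}^2 .$$
Newton interpolation gives $p_k=\sigma_k$ on typical seeds. The integer $q_k$ vanishes exactly on those seeds. Since $|M|\le N$, $|\binom Mj|\le2^{N+j}$ and $4b\le N$, we have $|p_k|\le2^{2N}$ and $q_k\le2^{3N}$. Each multilinear coefficient is a signed sum of at most $2^N$ values.

For Part 3, let $\psi(z)=(\Psi(z,0)-\Psi(z,1))/2$. Then $(\pi_k-U)\Psi$ is the Fourier coefficient $\hat\psi(k)$. Apply Cauchy–Schwarz and Parseval. ∎

The *record* of $r$ examples from a client is $(Z,(\xi_t,c_t,\tilde s_t)_{t\le r})$. Let $\mathbb P_\kappa$ be its law. Define the null law $\mathbb P_\varnothing$ by replacing the $m$ pad bits with uniform bits independent of $Z$, and treating every client as a decoy. Under $\mathbb P_\varnothing$, the signs $\tilde s_t$ are independent of each other and of the rest of the record.

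**Lemma B.2 (Hiding a batch).** *If $N\delta\le1/2$, every function $\Phi$ of the record with values in $[-1,1]$ satisfies*
$$\mathbb E_\kappa|\mathbb P_\kappa\Phi-\mathbb P_\varnothing\Phi|\le4m\,2^{-N/2}.$$

*Proof.* For any seeds $Z$ and pad bits $\sigma$, let $\Phi_1(Z,\sigma)$ be the mean of $\Phi$ when $\tilde s_t=s_t$ for all $t$. Let $\Phi_0(Z,\sigma)$ be its mean when the $\tilde s_t$ are drawn independently.

Number the keys $\iota=1,\dots,m$. Write $\pi_\iota$ for the corresponding seed–bit law, and $\nu_\iota$ for its restriction to atypical seeds. Active clients have the measure $\bigotimes_\iota(\pi_\iota-\nu_\iota)$, so
$$\mathbb P_\kappa\Phi-\mathbb P_\varnothing\Phi=\Big(\bigotimes_\iota\pi_\iota-U^{\otimes m}\Big)\Phi_0+\Big(\bigotimes_\iota(\pi_\iota-\nu_\iota)\Big)(\Phi_1-\Phi_0).\tag{5}$$
We have $\|\nu_\iota\|\le\delta$ and $\|\pi_\iota-\nu_\iota\|\le1$. The density of $\nu_\iota$ with respect to $U$ takes only the values $0$ and $2$, so $\|U-\nu_\iota\|=1$. Define the signed measure
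$$\omega=\bigotimes_\iota(U-\nu_\iota),\qquad\|\omega\|=1 .$$

*Step 1: replace the parities.* By telescoping,
$$\bigotimes_\iota(\pi_\iota-\nu_\iota)-\omega=\sum_{\iota=1}^m\ \bigotimes_{\iota'<\iota}(U-\nu_{\iota'})\otimes(\pi_\iota-U)\otimes\bigotimes_{\iota'>\iota}(\pi_{\iota'}-\nu_{\iota'}).$$
In term $\iota$, integrate $\Phi_1-\Phi_0$ over all other coordinates. The resulting function is bounded by $2$ and does not depend on key $\iota$. By Lemma B.1, replacing the last measure in (5) by $\omega$ costs at most $2m2^{-N/2}$ in expected absolute value. The same argument bounds the expected absolute value of the first term in (5) by $m2^{-N/2}$.

*Step 2: find private pads.* Call pad $l$ *private* to example $t$ if $\xi_{t,l}=1$ and $\xi_{t',l}=0$ for all $t'\ne t$. This has probability at least $1/(er)$, independently over $l$. The number $X$ of pads private to $t$ therefore satisfies
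$$\Pr[X<N]\le2^N\,\mathbb E\,2^{-X}\le2^Ne^{-4N/e}\le2^{-N}.$$
Except with probability $r2^{-N}$, every example has at least $N$ private pads.

*Step 3: change the encrypted signs.* Fix $\kappa$, vectors $\xi_t$ with this property, and sign vectors $s,\tilde s$. Let $F_t(Z,\sigma)$ be the value of $\Phi$ when the record displays $\tilde s$, its first $t$ ciphertexts encrypt $\tilde s$, and the others encrypt $s$. We bound $|\omega(F_t-F_{t-1})|$.

Suppose $s_t\ne\tilde s_t$, since otherwise the difference is zero. A pad $\theta_l$ private to $t$ enters only $c_t$. With the seeds and other pads fixed, $F_t-F_{t-1}$ therefore equals $\pm(\psi(\theta_l+2)-\psi(\theta_l))$ for some function with $|\psi|\le1$. Its average over uniform $\theta_l$ has magnitude at most $4/Q$.

Group the factors of $\omega$ by pad, as $\omega=\bigotimes_l\omega_l$. Write $\omega_l=U^{\otimes N}+E_l$. Then $\|\omega_l\|=1$, and telescoping gives $\|E_l\|\le N\delta\le1/2$. Renumber so that pads $1,\dots,N$ are private to $t$. We have
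$$\bigotimes_{l=1}^N\omega_l=\sum_{l=1}^N\ \bigotimes_{l'<l}E_{l'}\otimes U^{\otimes N}\otimes\bigotimes_{l<l'\le N}\omega_{l'}\ +\ \bigotimes_{l=1}^NE_l .$$
In summand $l$, pad $l$ is uniform and independent of its seeds, and we integrate over it first. The last term has norm at most $2^{-N}$. Hence
$$|\omega(F_t-F_{t-1})|\le\frac4Q\sum_{l=1}^N2^{-(l-1)}+2\cdot2^{-N}\le10\cdot2^{-N}.$$

The function $\Phi_1-\Phi_0$ is the average of $F_r-F_0$ over independent $\xi,s,\tilde s$. Summing over $t$ and adding the exceptional event of Step 2 gives
$$|\omega(\Phi_1-\Phi_0)|\le12r2^{-N}\le m2^{-N/2}$$
for every $\kappa$. Together with Step 1, this proves the lemma. ∎

**Lemma B.3.** *Let $\mathbb Q_\kappa$ and $\mathbb Q_\varnothing$ be laws of a batch, a test feature vector and a target. Suppose $\mathbb E_\kappa|\mathbb Q_\kappa\Phi-\mathbb Q_\varnothing\Phi|\le\Delta$ whenever $|\Phi|\le1$. Suppose also that every predictor misses the target with probability at least $\rho$ under $\mathbb Q_\varnothing$. Then, for every learner with budget $T$, some $\kappa$ and valid answers give expected miss probability at least $\rho-(T^2+1)\Delta$.*

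*Proof.* Answer each query with its null mean whenever that answer is valid, and with its true mean otherwise. Fix the learner's coins. Running it on null means determines at most $T$ queries and a predictor $H_\varnothing$, all independent of $\kappa$.

By Markov's inequality, each null answer is invalid with probability at most $T\Delta$. So the actual output is $H_\varnothing$ except with probability $T^2\Delta$. Applying the hypothesis to the loss of $H_\varnothing$ shows that its average miss probability is at least $\rho-\Delta$. Average over the coins and choose $\kappa$. ∎

**Proof of Theorem 4.1.**

*Parameters.* Let $\ell=\lceil\ln(64r\ln^4d/\varepsilon)\rceil\ge5$. Let $A$ be the largest integer with $5A\ell\ln A\le\ln d$. Since $\ln d/\ell=\Theta(\alpha)$, we have $A=\Theta(\alpha/\ln\alpha)$, and $A\ge4$ if $C$ is large. Set
$$b=A\ell,\qquad N=A^2\ell,\qquad T=2^{N/6},\qquad\Delta=5m2^{-N/2}.$$
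Then $4b\le N$ and $N=\Theta(\alpha\ln d/\ln^2\alpha)$, so $T$ has the stated size.

We also have $80\le16\ell\le N\le\ln^2d$. It follows that
$$m=8rN^2\le\varepsilon e^\ell/8,\qquad e^\ell\le2^{N/10},\qquad\delta=2e^{-2\ell}.$$
Therefore
$$m\delta\le\varepsilon/4,\qquad(T^2+1)\Delta\le2\varepsilon\,2^{-N/15}\le\varepsilon/2.\tag{6}$$
In particular, Lemma B.2 applies.

*Dimension and margin.* The number of monomials is $D\le(eN/(4b))^{4b}\le A^{4A\ell}$. The ciphertext has at most $m$ binary digits, so the construction uses at most $3mD$ coordinates. Even twice this number is at most $e^\ell A^{4A\ell}\le d$.

The number of used coordinates is also at most $3m2^N\le2^{2N}$. By Lemma B.1 and $L\le2^{N/10}$, the entries of $w$ have magnitude at most $2^{8N}$. Thus $\|w\|\|x\|\le2^{10N}$. By (2), $|\langle w,x\rangle|\ge1$, so the margin is at least $2^{-10N}=T^{-60}$.

*Error.* Use the first $n$ examples as the batch and the last as the test example, with target $\tilde s_r$. Features and labels are generated from the record by a map that does not depend on $\kappa$. Lemma B.2 therefore gives the first hypothesis of Lemma B.3.

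Under the null law, the target is independent of the predictor's input and equals $-1$ with probability $\rho=e^\star\le1/2$. This gives the second hypothesis. Finally, the target equals $f(x)$ on active clients, and decoys have probability at most $m\delta$. By (6), for some $\kappa$,
$$\mathbb E\operatorname{err}(H)\ge e^\star-(T^2+1)\Delta-m\delta\ge e^\star-\varepsilon.\qquad∎$$

## C Proof of Theorem 4.4

Use the features of Section 4.1 with $\rho=1/2$ and the parameters of Appendix B. Set
$$W_0=Nu,\qquad W_1=-Nu,\qquad W_2=W_3=N\Lambda v,$$
and let exactly the decoys reverse their labels. Their fraction is at most $m\delta\le\varepsilon/4$.

By (2), an active client has logits $(Ns,-Ns,0,0)$. Its label equals $(1-s)/2$ except with probability $3e^{-N}$. On a decoy, the last two logits are equal and exceed the others by at least $N$. After reversal, its label law given $x$ is within total variation $3e^{-N}$ of uniform on $\{0,1\}$.

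The law of $r$ labeled examples is thus within total variation $3re^{-N}$ of the law with labels $y=(1-\tilde s)/2$. The mean of a function bounded by $1$ changes by at most $6re^{-N}\le m2^{-N/2}$. By Lemma B.2, Lemma B.3 applies with $\Delta=5m2^{-N/2}$ and the test label as target. Under the null law this label is an independent fair bit, so (6) gives the lower bound.

The rule that predicts $0$ if $\langle u,x\rangle\ge0$, and $1$ otherwise, errs with probability at most $3e^{-N}\le1/T$ on active clients. Its overall error is at most $m\delta+3e^{-N}\le\varepsilon$. ∎

## D Proof of Theorem 4.5

Normalize the features and the true weight vector $w^\star$ to unit length, so that $f(x)\langle w^\star,x\rangle\ge\gamma$. Put $\mu=\tanh((\lambda-B)/2)$. Let $V$ be the smallest odd integer at least $2\mu^{-2}\ln(8/(\gamma\varepsilon))$, and let $n=\lceil8V/\varepsilon\rceil$.

Fix a current vector $w$ and write $h=\operatorname{sign}\langle w,\cdot\rangle$. For two examples from the same client, define
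$$I=\Pr[h(x_1)=h(x_2),\ f(x_1)\ne f(x_2)].$$

**The pair message.** If $h(x_1)=h(x_2)$, choose $\tau\in[0,1]$, as a function of $w,x_1,x_2$, such that $\tau\langle w,x_1\rangle=(1-\tau)\langle w,x_2\rangle$. Set
$$g_1=(y_1-y_2)\big(\tau x_1-(1-\tau)x_2\big).$$
Otherwise set $g_1=0$. Then $\langle w,g_1\rangle=0$ and $\|g_1\|\le2$.

Condition on the client and its features. If $f(x_1)=f(x_2)$, then $\mathbb E[y_1-y_2]=0$ by (1). Otherwise $f(x_1)\mathbb E[y_1-y_2]\ge2\mu$ and $f(x_1)\langle w^\star,\tau x_1-(1-\tau)x_2\rangle\ge\gamma$. Hence
$$\mathbb E\langle w^\star,g_1\rangle\ge2\mu\gamma I .$$

**The vote message.** If at least $V$ of $x_2,\dots,x_n$ lie on the same side of $h$ as $x_1$, let $\hat y$ be the majority label of the first $V$ of them. Set $g_2=\hat y\,x_1$ if this vote is held and $\hat y\ne h(x_1)$. Otherwise set $g_2=0$. Then $\langle w,g_2\rangle\le0$.

At most $2V$ examples lie on sides containing at most $V$ examples. By exchangeability, no vote is held with probability at most $2V/n$.

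Some voter differs from $x_1$ under $f$ with probability at most $nI$. If none does, Hoeffding's inequality bounds the probability of $\hat y\ne f(x_1)$ by $e^{-V\mu^2/2}$. When a vote is held and is correct, $\langle w^\star,g_2\rangle\ge\gamma\mathbf 1\{h(x_1)\ne f(x_1)\}$. Thus
$$\mathbb E\langle w^\star,g_2\rangle\ge\gamma\operatorname{err}(h)-\frac{2\gamma V}n-2nI-2e^{-V\mu^2/2}.$$

**The update.** Let $g=g_2+\frac n{\mu\gamma}g_1$, so that $\|g\|\le\Gamma:=3n/(\mu\gamma)$. The terms in $I$ cancel, and
$$\langle w^\star-w,\mathbb E g\rangle\ge\gamma\big(\operatorname{err}(h)-\varepsilon/2\big).\tag{7}$$
Using $d$ queries, obtain $\hat g$ within Euclidean distance $\gamma\varepsilon/8$ of $\mathbb Eg$. Starting from $0$, take $R$ steps in these directions with step size $1/((\Gamma+1)\sqrt R)$, projecting onto the unit ball each time.

Telescoping $\|w_t-w^\star\|^2$, as in Zinkevich (2003), gives
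$$\sum_{t\le R}\langle w^\star-w_t,\hat g_t\rangle\le(\Gamma+1)\sqrt R .$$
By (7) and $\|w^\star-w_t\|\le2$, the average error of the iterates is at most
$$\frac\varepsilon2+\frac\varepsilon4+\frac{\Gamma+1}{\gamma\sqrt R}.$$
Take $R=\lceil16(\Gamma+1)^2/(\gamma\varepsilon)^2\rceil$ and output a uniformly random iterate. ∎
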